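\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Rand}{\textnormal{\textsc{Rand}}}
\newcommand{\Like}{\textnormal{\textsc{Like}}}
\newcommand{\RW}{\textnormal{\textsc{RW}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}

\title{Randomized Online Fair Division:\\
The Exponent of Expected Realized EF1\\
and a Logarithmic Threshold for EF$k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible goods arrive one at a time and are assigned on arrival to $n$
agents with nonnegative additive valuations. A non-adaptive adversary fixes
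the input, and the algorithm knows only $n$. Chen and Long left open the best
expected realized guarantee for envy-freeness up to one good (EF1) in this
model. The strongest known upper bound was $e^{-\Omega(n)}$. We prove that the
answer is $n^{-(1/2+o(1))n}$. More generally, the optimal expected realized
guarantee for envy-freeness up to $k$ goods (EF$k$) is
$n^{-n/(k+1)}e^{\pm O(n\log\log n)}$, uniformly in $k$. One algorithm attains
this bound for all $k$. It is exactly ex-ante envy-free and never inspects a
value, whereas independent uniform allocation achieves at most
$n^{-(1-o(1))n}$ for EF1.

We also determine how many goods must be removed before approximate
envy-freeness becomes likely. For every randomized online algorithm and every
positive factor, the success probability on some input is $o(1)$ if
$k\le\log_2n-\log_2\log_2n$. Together with a known guarantee for the \Like{}
rule, our bounds show that $k=\Theta(\log(n/\delta))$ is necessary and
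sufficient for any fixed factor in $(0,1)$ at confidence $1-\delta\ge1/2$.
Finally, for every fixed factor in $(0,1]$, including exact EF1, the optimal
EF1 success probability is $e^{-\Theta(n\log n)}$. Our hard inputs use positive
values with a very large range.
\end{abstract}

\section{Introduction}

In online fair division, each good has to be handed out before the next one is
seen \cite{AAGW}. Without information about the future, a deterministic
algorithm cannot guarantee any positive approximation to the usual relaxations
of proportionality or envy-freeness \cite{NT}. Randomization helps when the
input is fixed in advance. Chen and Long \cite{CL} proposed to measure this
help through the approximation factor of the realized allocation, using either
its lower tail or its expectation. For proportionality up to one good (PROP1),
they obtained a constant factor with high probability as the number $n$ of
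agents grows.

Much less is understood about envy. For envy-freeness up to one good (EF1),
Chen and Long bounded the success probability of any positive factor, and hence
the expected realized guarantee, by $\frac{n+1}{2n}$. They left the optimal
guarantees open. Cohen, Teh, and Wooldridge \cite{CTW} lowered the bound to
$e^{-\Omega(n)}$. They also showed that the \Like{} rule, which picks a uniform
recipient among the agents with positive value, is approximately envy-free up
to $k=O(\log(n/\delta))$ goods with probability $1-\delta$. Their matching
lower bound on $k$ applies only to that rule.

Two questions remain. First, what is the optimal expected realized guarantee
for EF1? Second, does some relaxation of EF1 by a few more goods become
attainable once the algorithm uses the values and its own past decisions? There
is reason to hope so, because this is exactly how the algorithms of
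\cite{CL,CTW} remove or reduce the logarithmic loss for PROP1. The results of
those papers leave room even for a constant approximation to EF2 with high
probability.

We answer the first question up to a lower-order term in the exponent, and the
second in the negative. Both answers come from one construction, in which an
agent's important goods can be recognized only after they have been allocated.

\subsection{Our Contributions}

All results concern nonnegative additive valuations and a non-adaptive
adversary. Write $R_k^*(n)$ for the best expected realized EF$k$ guarantee of a
randomized fully online algorithm.

\paragraph{The optimal expected guarantee.}
Our main result (Corollary~\ref{cor:main}) is that, uniformly over $k\ge1$,
\[
 \log\frac1{R_k^*(n)}=\frac{n\log n}{k+1}+O(n\log\log n).
\]
In particular, $R_1^*(n)=n^{-(1/2+o(1))n}$.

The positive half is achieved by the \emph{Random Weights} algorithm (\RW). It
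draws a random weight for each agent and then allocates the goods independently
in proportion to the weights. It needs neither $k$ nor the values, and it is
exactly ex-ante envy-free and proportional. On every input, it returns an
$n^{-5}$-EF$k$ allocation with probability at least
$n^{-n/(k+1)}e^{-O(n\log\log n)}$ (Theorem~\ref{thm:rw}). Unequal weights
matter: independent uniform allocation (\Rand) and \Like{} have expected
realized EF1 guarantee at most $n^{-(1-o(1))n}$
(Proposition~\ref{prop:rand}).

The negative half holds for every algorithm and every positive factor, even
when the number of goods is announced (Theorem~\ref{thm:exponent}). For EF1 it
limits the worst-case success probability to $176^n/\sqrt{n!}$. Since exact EF1
can be obtained with probability $1/n!$ (Proposition~\ref{prop:guess}), the
optimal success probability is $e^{-\Theta(n\log n)}$ for each fixed factor in
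$(0,1]$. Similarly, $\Theta(n\log n)$ bits of advice are necessary and
sufficient for online EF1 (Corollary~\ref{cor:fixed}).

\paragraph{A logarithmic threshold for EF$k$.}
If $k\le\log_2n-\log_2\log_2n$, every algorithm has worst-case success
probability $o(1)$ for every positive EF$k$ factor
(Theorem~\ref{thm:threshold}). More generally, confidence $1-\delta\ge1/2$
requires $k\ge\frac1{12}\log(n/\delta)$. Hence, for each fixed factor in
$(0,1)$, the number of removals used by \Like{} in \cite{CTW} is optimal up to
a constant among all online algorithms (Corollary~\ref{cor:threshold}). In
contrast to PROP1, access to values and history cannot improve its order.

\paragraph{Paper organization.}
Section~\ref{sec:model} gives the definitions and the $1/n!$ baseline.
Section~\ref{sec:rw} analyzes \RW{} and compares it with \Rand.
Section~\ref{sec:limits} proves the bounds that apply to all algorithms.

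\subsection{Related Work}

\paragraph{Online fair division.}
The model and the \Like{} rule go back to Aleksandrov et al.\ \cite{AAGW}.
Choo et al.\ \cite{Choo} analyzed \Rand{} for PROP1 against a non-adaptive
adversary, and Neoh and Teh \cite{NT} proved broad impossibilities against an
adaptive one. The closest works are \cite{CL} and \cite{CTW}. The
$e^{-\Omega(n)}$ bound of \cite{CTW} needs only $O(n)$ goods and four distinct
values. Our stronger bound uses longer inputs and many more values, so it does
not subsume that feature of their result. A separate literature minimizes
additive envy for bounded values \cite{BKPP,HPVX}, which is a different
quantity from the multiplicative EF$k$ factor.

\paragraph{Additional information and recourse.}
Online EF1 has also been studied with information about future values
\cite{NPT} and with reallocation of earlier goods \cite{HPPZ}. Aleksandrov and
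Walsh \cite{AW} consider advice for welfare objectives. Our $1/n!$ baseline is a
direct consequence of the envy-cycle procedure of Lipton et al.\ \cite{LMMS}.

\paragraph{Techniques.}
Our hard inputs use repeated interval halving. This device is familiar from
online learning of thresholds \cite{Littlestone} and from the attack of
Ben-Eliezer and Yogev on random sampling \cite{BEY}. Cohen et al.\
\cite[Theorem~3.2]{CTW} hide random valuable goods from algorithms that ignore
the magnitudes of values. Interval halving lets us hide them from every
algorithm. The analysis of \RW{} uses a fractional assignment loosely inspired
by simultaneous eating \cite{BM}, together with the van der Waerden permanent
bound \cite{Egorychev,Falikman} and the Lov\'asz local lemma \cite{EL,AS}.

\section{Model and Fairness Guarantees}\label{sec:model}

\subsection{Model and realized fairness scores}

We use the model of \cite{CL}. An input $I=(g_1,\dots,g_m)$ is a finite
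sequence of goods, and $M$ is the set of these goods. Each agent $i\in[n]$,
where $n\ge2$, has a nonnegative additive valuation $v_i$. When $g_t$ arrives,
the algorithm sees $(v_i(g_t))_{i\in[n]}$ and must permanently assign $g_t$ to
some agent. A \emph{fully online} algorithm knows only $n$ beforehand. The input
does not depend on the algorithm's random choices. Logarithms are natural unless
a base is shown.

For an allocation $A=(A_1,\dots,A_n)$ and an integer $k\ge1$, put
\[
 U_i=v_i(A_i),\qquad
 d_{ij}^{k}=\min_{S\subseteq A_j,\ |S|\le k}v_i(A_j\setminus S).
\]
The allocation is \emph{$\alpha$-EF$k$} if $U_i\ge\alpha d_{ij}^k$ for all
$i\ne j$. Its score $\rho_k(A)$ is the largest $\alpha\in[0,1]$ with this
property. The score is nondecreasing in $k$, and $\rho_1$ is the EF1 score of
\cite{CL}.

\subsection{Success probabilities and expected realized guarantees}

Let $\rho_k(\mathcal A,I)$ be the score of the random output of algorithm
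$\mathcal A$ on input $I$. For $\alpha\in(0,1]$, define
\[
 P_k^{\mathcal A}(n,\alpha)=\inf_I\Prb\bigl(\rho_k(\mathcal A,I)\ge\alpha\bigr),
 \qquad
 R_k^{\mathcal A}(n)=\inf_I\E\bigl[\rho_k(\mathcal A,I)\bigr].
\]
The second quantity is the \emph{expected realized guarantee}. We write
$P_k^*(n,\alpha)$ and $R_k^*(n)$ for the suprema over randomized fully online
algorithms. An algorithm guarantees $\alpha$-EF$k$ with confidence $1-\delta$ if
$P_k^{\mathcal A}(n,\alpha)\ge1-\delta$. Scores lie in $[0,1]$, so
\begin{equation}\label{eq:relation}
 \alpha P_k^{\mathcal A}(n,\alpha)\le R_k^{\mathcal A}(n)
 \le\alpha+P_k^{\mathcal A}(n,\alpha).
\end{equation}

An algorithm is \emph{ex-ante envy-free} if
$\E[v_i(A_i)]\ge\E[v_i(A_j)]$ for all $i,j$ on every input. It is
\emph{ex-ante proportional} if $\E[v_i(A_i)]\ge v_i(M)/n$ for all $i$ on every
input.

\subsection{A baseline for exact EF1}

The expected realized guarantee for envy-freeness up to \emph{any} good is zero
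\cite{CL}. For EF1 it is positive, however many goods arrive.

\begin{proposition}[Guessing the final permutation]\label{prop:guess}
For every $n\ge2$, we have $P_1^*(n,1)\ge1/n!$.
\end{proposition}

\begin{proof}
Simulate the procedure of Lipton et al.\ \cite{LMMS} on $n$ labeled bundles,
each with a distinct tentative owner. Before each arrival, rotate owners along
envy cycles until none remains. Then add the new good to a bundle whose owner
nobody envies. Both operations preserve EF1 for the tentative owners. The
simulation is online and deterministic, and it never moves a good between
bundles.

At the start, draw a uniform bijection $\sigma$ from bundles to agents. Whenever
the simulation puts a good in a bundle, give that good to the agent that
$\sigma$ assigns to the bundle. With probability $1/n!$, the bijection $\sigma$
equals the final tentative ownership, and the output is EF1.
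\end{proof}

\section{Improved EF$k$ Guarantees}\label{sec:rw}

For the expected realized criterion, the baseline can be improved to roughly its
square root. We first describe the algorithm, then prove its guarantee, and
finally show that equal weights do not suffice.

\subsection{The Random Weights Algorithm}

\paragraph{High-level idea.}
Consider $k=1$. An agent is approximately satisfied if she holds a good from
some top segment of her ranking and nobody holds two goods from that segment.
Under uniform allocation, the birthday bound permits segments of about $\sqrt n$
goods. This suggests a success probability of about $n^{-1/2}$ per agent.

The difficulty comes from goods that many agents rank highly. These goods force
longer segments, and their holders must then avoid all other goods in those
segments. Such a holder should therefore have a small allocation probability.
She can afford this, because she has many goods to choose from. The algorithm
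does not know who these agents are, but it can guess a suitable weight for each
agent from only $O(\log n)$ possibilities.

\paragraph{Formal description.}
Let $\Lambda=\lceil2\log_2n\rceil$.

\begin{algorithm}[H]
\caption{Random Weights (\RW)}
\begin{algorithmic}[1]
\Require The number $n\ge2$ of agents.
\State Draw $W_1,\dots,W_n$ independently and uniformly from
$\{1,2^{-1},\dots,2^{-\Lambda}\}$.
\For{each arriving good}
 \State Using fresh randomness, assign it to agent $j$ with probability
 $W_j/\sum_{i}W_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Uniform marginals]
The algorithm \RW{} is ex-ante envy-free and ex-ante proportional.
\end{proposition}

\begin{proof}
The weights are exchangeable, so each good reaches each agent with probability
$1/n$. Thus $\E[v_i(A_j)]=v_i(M)/n$ for all $i,j$.
\end{proof}

\subsection{The Main EF$k$ Guarantee}

The proof has three steps. We first construct a list of top goods for most
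agents. We then show that there are many ways to give almost all of these agents
one good from their lists. Finally, we show that each such choice extends to a
fair allocation with conditional probability $e^{-O(n)}$. All these objects
belong to the analysis and may depend on the whole input.

Throughout this subsection, $n$ exceeds a sufficiently large absolute constant.
Until the proof of Theorem~\ref{thm:rw}, we also assume $1\le k\le\log n$. Fix
an input. Appending goods of value zero does not change the distribution of the
score, so we may assume $m\ge n$. Each agent ranks the goods by nonincreasing
value, with ties broken in a fixed way. Set
\[
 r=\Bigl\lceil\frac n{\log n}\Bigr\rceil,\qquad
 s=\Bigl\lfloor\frac{r^{k/(k+1)}}{10}\Bigr\rfloor,\qquad N=[n-r].
\]
Since $k/(k+1)\ge1/2$, for large $n$ we have
\begin{equation}\label{eq:parameters}
 2\le s\le n,\qquad sr\ge n,\qquad
 \frac sn\ge\frac{r^{k/(k+1)}}{20n}\ge\frac{n^{-1/(k+1)}}{20\log n}.
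\end{equation}

A \emph{list} $L_i$ is a prefix of agent $i$'s ranking. Given lists
$(L_i)_{i\in N}$, let $\deg(g)$ count the lists containing $g$, and define
\[
 x_g=\frac1{\max\{\deg(g),s\}}\in\Bigl[\frac1n,\frac1s\Bigr],
 \qquad x(S)=\sum_{g\in S}x_g.
\]
Call $g$ \emph{popular} if $\deg(g)\ge s$. Every other good has $x_g=1/s$.

\begin{lemma}[Balanced lists]\label{lem:lists}
There are lists with $1-1/s<x(L_i)\le1$ for all $i\in N$. Each of them has at
most $n$ goods, and at most $s$ goods that are not popular.
\end{lemma}

\begin{proof}
Start with empty lists. While some $i\in N$ has $x(L_i)\le1-1/s$, append her next
good to $L_i$ and recompute $x$. A next good exists because
$|L_i|\le n\,x(L_i)<n\le m$. The step raises $x(L_i)$ by at most $1/s$ and does
not raise $x(L_j)$ for any $j\ne i$. Hence $x(L_j)\le1$ holds throughout for
every $j$. The process is finite and stops with the required inequalities. The
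size bounds follow from $x(L_i)\le1$.
\end{proof}

Fix these lists. An \emph{anchoring} is an injective map $\mu$ from a subset
$N_\mu\subseteq N$ to $M$ such that
\begin{itemize}
\item $\mu(i)\in L_i$ for each $i\in N_\mu$;
\item $|N\setminus N_\mu|\le r$;
\item every popular good belongs to the image of $\mu$.
\end{itemize}
Its mass is $X(\mu)=\prod_{i\in N_\mu}x_{\mu(i)}$.

To count anchorings, we use the theorem of Egorychev and Falikman
\cite{Egorychev,Falikman}: a doubly stochastic $t\times t$ matrix has permanent
at least $t!/t^t$, which is at least $e^{-t}$.

\begin{lemma}[Total mass of anchorings]\label{lem:mass}
Summing over all anchorings, $\sum_\mu X(\mu)\ge e^{-2n}$.
\end{lemma}

\begin{proof}
Form a matrix with rows indexed by $N$ and one column for each listed good. Its
entry is $a_{ig}=x_g$ if $g\in L_i$, and zero otherwise. Column $g$ sums to
$\deg(g)x_g\le1$, with equality for popular goods. Add $r$ dummy columns, each
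with entry $(1-x(L_i))/r$ in row $i$. A dummy column sums to at most
$n/(sr)\le1$ by \eqref{eq:parameters}. Every row now sums to one.

\emph{Reduce the number of columns.}
While two columns each have sum at most $1/2$, replace them by their sum. The
columns of popular goods are never merged. Let $t$ be the final number of
columns. Their sums are at most one and total $|N|$, and all but at most one
exceed $1/2$. Thus $|N|\le t\le2|N|$.

If $t>|N|$, add $t-|N|$ identical rows, with entry $(1-c)/(t-|N|)$ in a column
whose current sum is $c$. In either case we obtain a doubly stochastic
$t\times t$ matrix, whose permanent is at least $e^{-2n}$.

\emph{Expand the permanent.}
Expand along the rows in $N$. For each injection from $N$ to the columns, the
complementary permanent is at most the product of its row sums, and hence at
most one. The added rows vanish on popular columns, so only injections that
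cover all popular columns contribute. Expanding each merged entry into its
original summands gives
\[
 e^{-2n}\le\sum_\psi\prod_{i\in N}a_{i\psi(i)},
\]
where $\psi$ ranges over injections from $N$ to the unmerged columns, including
the dummies, that cover every popular good.

If the term for $\psi$ is positive, deleting the at most $r$ agents sent to
dummies leaves an anchoring $\mu$. The dummy entries of each row sum to at most
one. Therefore the terms that give a particular $\mu$ sum to at most $X(\mu)$.
\end{proof}

Now fix an anchoring $\mu$. Call the agents of $N_\mu$ \emph{light} and all
other agents of $[n]$ \emph{heavy}. There are between $r$ and $2r$ heavy agents.
Extend $\mu$ by letting the heavy agents, in index order, each choose their
highest-ranked good that is not yet in the image. We call $\mu(i)$ the
\emph{anchor} of $i$, and we call a good \emph{free} if it is nobody's anchor.
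Free goods and anchors of heavy agents are not popular.

For a light agent, let $T_i=L_i$. For a heavy agent, let $T_i$ be the prefix of
her ranking that ends at her anchor. This prefix consists entirely of anchors. In
both cases $\mu(i)\in T_i$ and $|T_i|\le n$. Put
\[
 B=\bigcup_{i\in[n]}T_i,\qquad Z=M\setminus B,\qquad u_i=v_i(\mu(i)).
\]
Then $|B|\le n^2$, all goods of $Z$ are free, and $v_i(g)\le u_i$ for
$g\notin T_i$.

The target weights for $\mu$ are
\[
 \omega_j=\frac sn\,x_{\mu(j)}\quad(j\text{ light}),\qquad
 \omega_j=\frac1r\quad(j\text{ heavy}).
\]
Light weights are at most $1/n$. Hence $n^{-2}\le\omega_j\le1/r$ for all $j$, and
$1\le\sum_j\omega_j\le3$. Let $w_j$ be the power of two in
$[\omega_j,2\omega_j)$. It is a possible value of $W_j$. The probabilities
$q_j=w_j/\sum_iw_i$ satisfy
\begin{equation}\label{eq:q}
 \frac1{6n^2}\le\frac{\omega_j}6\le q_j\le2\omega_j\le Q,
 \qquad\text{where }Q:=\frac2r.
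\end{equation}

Let $C_\mu$ be the event that $W=w$ and every agent receives her anchor.
Conditional on $C_\mu$, the free goods have independent recipients with
distribution $q$.

We use the following form of the local lemma. Suppose that each of finitely many
events is determined by a specified subset of some independent random variables.
Suppose also that, for each event $F$, the probabilities of the events sharing a
variable with $F$, including $F$ itself, sum to at most $1/4$. Then none of the
events occurs with probability at least
\begin{equation}\label{eq:lll}
 \prod_F\bigl(1-2\Prb(F)\bigr)\ge\exp\Bigl(-4\sum_F\Prb(F)\Bigr).
\end{equation}
This is \cite[Lemma~5.1.1]{AS} with parameter $2\Prb(F)$ for event $F$.

\begin{lemma}[Avoiding collisions]\label{lem:collisions}
Conditional on $C_\mu$, with probability at least $e^{-n}$,
\begin{equation}\label{eq:spread}
 |A_j\cap T_i|\le k\qquad\text{for all }i,j\in[n],\text{ including }i=j.
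\end{equation}
\end{lemma}

\begin{proof}
Every agent holds exactly one anchor, so \eqref{eq:spread} is automatic when $i$
is heavy. Let $i$ be light, and let $H_i$ be the set of agents whose anchors lie
in $L_i$. By Lemma~\ref{lem:lists}, at most $s$ members of $H_i$ are heavy. The
light members have distinct anchors in $L_i$. Thus \eqref{eq:q} gives
\[
 \sum_{j\in H_i}q_j\le\frac{2s}n\,x(L_i)+sQ\le2sQ.
\]

For each light $i$, introduce two kinds of bad events.
\begin{enumerate}
\item For each set of $k+1$ free goods in $L_i$, the event that they all go to
one agent. Its probability is $\sum_jq_j^{k+1}\le Q^k$.
\item For each set of $k$ free goods in $L_i$, the event that they all go to one
agent in $H_i$. Its probability is $\sum_{j\in H_i}q_j^k\le2sQ^k$.
\end{enumerate}
If no bad event occurs, then \eqref{eq:spread} holds.

Put $\gamma=s^{k+1}Q^k$. The choice of $s$ gives $\gamma\le5^{-k}/10$. Each list
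has at most $s$ free goods, and each free good is in fewer than $s$ lists.
Therefore the bad events involving a given free good have probabilities summing
to at most
\[
 s\bigl(s^kQ^k+s^{k-1}\cdot2sQ^k\bigr)=3\gamma.
\]
An event involves at most $k+1$ goods, and $3(k+1)\gamma\le3/25<1/4$. The local
lemma applies. The probabilities of all bad events sum to at most
$n(s^{k+1}Q^k+s^k\cdot2sQ^k)=3n\gamma\le n/4$, so \eqref{eq:lll} proves the claim.
\end{proof}

Condition \eqref{eq:spread} lets an agent remove all goods of $T_i$ from any
other bundle. It remains to control the goods that she ranks lower.

\begin{lemma}[From rankings to values]\label{lem:values}
Let $E_\mu$ be the intersection of $C_\mu$, condition \eqref{eq:spread}, and the
condition
\begin{equation}\label{eq:tail}
 v_i(Z)\le n^4\max\{u_i,\,v_i(A_i\cap Z)\}\qquad\text{for all }i\in[n].
\end{equation}
Then $\Prb(E_\mu\mid C_\mu)\ge e^{-n}/2$, and $\rho_k(A)\ge n^{-5}$ on $E_\mu$.
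\end{lemma}

\begin{proof}
Condition on $C_\mu$. Only agents with $v_i(Z)>n^4u_i$ can violate
\eqref{eq:tail}. For such an agent, $v_i(A_i\cap Z)$ has mean $q_iv_i(Z)$ and
variance at most $q_iu_iv_i(Z)$. By Chebyshev's inequality and \eqref{eq:q}, it
falls below half its mean with probability at most
\[
 \frac{4u_i}{q_iv_i(Z)}\le\frac{24}{n^2}.
\]
Half the mean is at least $v_i(Z)/(12n^2)\ge v_i(Z)/n^4$. A union bound shows that
\eqref{eq:tail} holds with probability at least $1-24/n\ge1/2$.

Condition \eqref{eq:tail} depends only on the recipients of $Z$, whereas
\eqref{eq:spread} depends only on those of $B$. They are conditionally
independent, and Lemma~\ref{lem:collisions} gives the probability bound.

On $E_\mu$, we have $U_i\ge u_i$ and $v_i(Z)\le n^4U_i$. Removing the at most $k$
goods of $A_j\cap T_i$ gives
\[
 d_{ij}^k\le v_i(B\setminus T_i)+v_i(Z)\le n^2u_i+n^4U_i\le n^5U_i.\qedhere
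\]
\end{proof}

We can now sum over anchorings. The factor $x_{\mu(j)}$ in the target weights
makes the probability of $C_\mu$ comparable to $X(\mu)$ times a quantity
independent of $\mu$.

\begin{theorem}[EF$k$ guarantee of \RW]\label{thm:rw}
There is an absolute constant $C$ such that, for all sufficiently large $n$, all
$k\ge1$, and every input $I$,
\[
 \Prb\bigl(\rho_k(\RW,I)\ge n^{-5}\bigr)\ge n^{-n/(k+1)}(\log n)^{-Cn}.
\]
Consequently, $R_k^{\RW}(n)\ge n^{-n/(k+1)}e^{-O(n\log\log n)}$.
\end{theorem}

\begin{proof}
First let $k\le\log n$. The event $W=w$ has probability $(\Lambda+1)^{-n}$. There
are at most $n$ light agents and at most $2r$ heavy agents, so \eqref{eq:q} yields
\[
 \Prb(C_\mu)=(\Lambda+1)^{-n}\prod_{j\in[n]}q_j
 \ge(\Lambda+1)^{-n}\Bigl(\frac s{6n}\Bigr)^n(6r)^{-2r}X(\mu).
\]

Any one outcome belongs to at most $(k+1)^n$ of the events $E_\mu$. Indeed, on
$E_\mu$, each agent $i\in N$ is either heavy or satisfies
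$\mu(i)\in A_i\cap L_i$ and $|A_i\cap L_i|\le k$. Given the allocation, this
leaves at most $k+1$ possibilities per agent, and these determine $\mu$.
Lemmas~\ref{lem:mass} and~\ref{lem:values} now give
\begin{align*}
 \Prb\bigl(\rho_k\ge n^{-5}\bigr)
 &\ge(k+1)^{-n}\sum_\mu\Prb(E_\mu)\\
 &\ge\frac12\,e^{-3n}(6r)^{-2r}
   \left(\frac{s}{6n(k+1)(\Lambda+1)}\right)^n.
\end{align*}
Here $(6r)^{2r}=e^{O(n)}$, and both $k+1$ and $\Lambda+1$ are $O(\log n)$. The
last inequality of \eqref{eq:parameters} gives the stated bound.

For $k>\log n$, apply this bound with $k'=\lfloor\log n\rfloor$. Since
$\rho_k\ge\rho_{k'}$ and $n^{-n/(k'+1)}\ge e^{-n}$, increasing $C$ by one
suffices. The expected guarantee follows from \eqref{eq:relation}.
\end{proof}

\subsection{Expected Realized EF1 for \Rand}

With equal weights, the exponent $1/2$ is lost. A small set of commonly desired
goods is enough to show this.

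\begin{proposition}\label{prop:rand}
The expected realized EF1 guarantees of \Rand{} and \Like{} are at most
$n^{-(1-o(1))n}$.
\end{proposition}

\begin{proof}
Let $n$ be large, so that $r=\lceil n/\log n\rceil<n$. Fix $\alpha\in(0,1]$ and
an integer $\ell\ge1$. Put $m=r+n\ell$ and $K=2m/\alpha$. There are $r$ common
goods, each worth $K^{\ell+1}$ to everybody. Each agent also has $\ell$ personal
goods, which she values at $K^\ell,K^{\ell-1},\dots,K$ and everybody else values
at one. All values are positive, so the two rules coincide.

If two common goods share a recipient, an agent without a common good violates
$\alpha$-EF1. Otherwise, condition on the set $H$ of their $r$ recipients. For
$i\notin H$, consider the best personal good of $i$ that goes to $H\cup\{i\}$.
Suppose that it goes to $j\in H$, and let $w$ be its value to $i$. Then
$d_{ij}^1\ge w$ and $U_i\le mw/K<\alpha w$.

Agent $i$ avoids this failure with probability at most $1/(r+1)+(1-1/n)^\ell$.
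These events are independent over $i\notin H$. Letting $\ell\to\infty$ and then
$\alpha\to0$ in \eqref{eq:relation} bounds the expected guarantee by
$(r+1)^{-(n-r)}=n^{-(1-o(1))n}$.
\end{proof}

\section{Limitations for Envy-Based Fairness}\label{sec:limits}

We now turn to arbitrary algorithms. We construct a distribution on inputs for
which success forces a certain random directed graph to be acyclic. The law of
this graph does not depend on the algorithm. Estimating the probability of
acyclicity for small $k$ gives the exponent $1/(k+1)$, and estimating it for
larger $k$ gives the logarithmic threshold.

\subsection{Hidden Marks}

Fix $n\ge2$, $k\ge1$, $\alpha\in(0,1]$, and a horizon $m$. Put $p=1/(2n)$ and
$K=2m/\alpha$. Each agent \emph{marks} each good independently with probability
$p$. Let $\sigma_{it}=-1$ if $i$ marks $g_t$, and $\sigma_{it}=1$ otherwise.
Define
\[
 v_i(g_t)=K^{e_{it}},\qquad e_{it}=\sum_{h<t}\sigma_{ih}\,2^{m-h}.
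\]
The values of $g_t$ depend only on the marks of earlier goods. Thus an algorithm
must assign $g_t$ without learning anything about its marks. Nevertheless, the
marks determine how $g_t$ compares with every later good.

\begin{lemma}[Separation]\label{lem:separation}
Suppose that some agent $j\ne i$ holds $k+1$ goods marked by $i$, and that $i$
receives no good marked by herself before the last of these arrives. Then
$\rho_k(A)<\alpha$.
\end{lemma}

\begin{proof}
For $h<t$,
\[
 e_{it}-e_{ih}=\sigma_{ih}2^{m-h}+\sum_{h<h'<t}\sigma_{ih'}2^{m-h'},
\]
and the last sum has absolute value at most $2^{m-h}-2$. Hence, for agent $i$, a
good she marks is worth at least $K$ times every later good. A good she does not
mark is worth at most $1/K$ times every later good.

Let $g$ be the least valuable to $i$ of the $k+1$ goods in the statement. Every
good in $A_i$ either arrives after $g$, or arrives before $g$ and is not marked
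by $i$. In both cases its value is at most $v_i(g)/K$. Therefore
$U_i\le m\,v_i(g)/K<\alpha v_i(g)$. Removing $k$ goods from $A_j$ leaves one of
the $k+1$ goods, so $d_{ij}^k\ge v_i(g)$.
\end{proof}

To remove the dependence on the algorithm, we index the marks by recipient
instead of by arrival time. Let $(Y_{j,h})_{j\in[n],\,h\ge1}$ be a table of
independent random subsets of $[n]$, each containing each agent independently
with probability $p$. Put
\[
 \tau_j=\min\{h:j\in Y_{j,h}\},
\]
which is finite almost surely. Define a directed graph $G$ on $[n]$ by drawing
$i\to j$, for $i\ne j$, when
\[
 \bigl|\{h<\tau_j:i\in Y_{j,h}\}\bigr|\ge k+1.
\]
The arcs entering $j$ depend only on row $j$ of the table. Write
\[
 \pi(n,k)=\Prb(G\text{ has no directed cycle}).
\]

\begin{lemma}[Reduction to acyclicity]\label{lem:acyclic}
For every randomized online algorithm $\mathcal A$ and every $\alpha\in(0,1]$,
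\[
 P_k^{\mathcal A}(n,\alpha)\le\pi(n,k)
 \qquad\text{and}\qquad R_k^{\mathcal A}(n)\le\pi(n,k).
\]
This remains true if all values are positive and $\mathcal A$ is told the number
of goods.
\end{lemma}

\begin{proof}
\emph{Couple the input with the table.}
Fix a deterministic algorithm. When it gives an agent $j$ her $h$-th good, let
$Y_{j,h}$ be the set of agents who mark that good. This is well defined, because
the values seen so far depend only on entries already read. Those entries
determine which entry is read next, and that entry has not been read before. The
successive mark sets are therefore independent and have the prescribed law. So
this coupling generates exactly the input distribution defined above.

\emph{Success gives a topological order.}
Let $\eta_m$ be the probability that some agent marks at most $kn$ goods. For
fixed $n$ and $k$, we have $\eta_m\to0$ as $m\to\infty$. Suppose that every agent
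marks more than $kn$ goods and that the output is $\alpha$-EF$k$.

Each agent $i$ must receive a good that she marks. Otherwise another agent holds
at least $k+1$ of her marked goods, contrary to Lemma~\ref{lem:separation}. Let
$t_i$ be the arrival time of the first such good. It is the $\tau_i$-th good
given to $i$.

If $i\to j$, then $j$ receives $k+1$ goods marked by $i$ before time $t_j$.
Lemma~\ref{lem:separation} forces $t_i<t_j$. Hence $G$ is acyclic. The
deterministic algorithm therefore succeeds with probability at most
$\pi(n,k)+\eta_m$ over the input distribution.

\emph{Choose a fixed input.}
Apply this bound to each random tape of $\mathcal A$ and average over tapes. The
input distribution has finite support and does not depend on the tape. Some fixed
input in its support thus has success probability at most $\pi(n,k)+\eta_m$. The
argument allows the algorithm to know $m$. Letting $m\to\infty$ proves the first
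inequality. Letting $\alpha\to0$ in \eqref{eq:relation} proves the second.
\end{proof}

\subsection{The Optimal Exponent}

In a topological order, an agent must find a good marked by herself before she
collects $k+1$ marks of any later agent. The next lemma bounds the probability of
winning this race.

\begin{lemma}[One agent against a set]\label{lem:race}
For every nonempty $S\subseteq[n]$ and every $j\notin S$,
\[
 \Prb(G\text{ has no arc from }S\text{ to }j)\le6(k+1)\,|S|^{-1/(k+1)}.
\]
\end{lemma}

\begin{proof}
Put $y=|S|^{-1/(k+1)}$. We may assume $y\le1/2$, since otherwise the bound exceeds
one. Let $\ell=\lceil2y/p\rceil$. Divide row $j$ into consecutive blocks, each
consisting of $k+1$ segments of $\ell$ entries. Call a block \emph{full} if some
single agent of $S$ appears in all of its segments.

A given agent appears in a given segment with probability at least
$1-e^{-2y}\ge y$. She thus appears in all segments of a block with probability at
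least $y^{k+1}=1/|S|$. Different agents are independent, so a block is full with
probability at least $1-1/e>1/2$. The index $F$ of the first full block satisfies
$\E[F]\le2$. It is independent of $\tau_j$, because $j\notin S$.

If $\tau_j>(k+1)\ell F$, there is an arc from $S$ to $j$. Since
$\Prb(\tau_j\le t)\le pt$ and $p\le1/|S|\le y$, the probability of having no such
arc is at most
\[
 p(k+1)\ell\,\E[F]\le2(k+1)(2y+p)\le6(k+1)y.\qedhere
\]
\end{proof}

A union bound over all $n!$ topological orders would be too costly. It is enough
to specify each agent's position up to a constant factor, and this can be done in
only $e^{O(n)}$ ways.

\begin{theorem}[EF$k$ success probabilities]\label{thm:exponent}
For all $n\ge2$, $k\ge1$, and $\alpha\in(0,1]$, both $P_k^*(n,\alpha)$ and
$R_k^*(n)$ are at most
\[
 \bigl(88(k+1)\bigr)^n\,(n!)^{-1/(k+1)}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:acyclic}, it suffices to bound $\pi(n,k)$. Put
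$J=\lfloor\log_2n\rfloor$. If $G$ is acyclic, order the agents so that all arcs
point forward. For $1\le c\le J$, let $S_c$ consist of the last $2^c-1$ agents,
and put $S_{J+1}=[n]$. Then
\begin{equation}\label{eq:chain}
 \text{no arc goes from }S_c\text{ to }S_{c+1}\setminus S_c
 \qquad(1\le c\le J).
\end{equation}
Choosing the sets from largest to smallest shows that the number of chains with
these sizes is at most $2^{n+\sum_{c\le J}|S_c|}\le8^n$.

Fix one such chain. Number the agents by $u=1,\dots,n$ so that each $S_c$ is an
initial segment. An agent $u\in S_{c+1}\setminus S_c$ satisfies
$u\le2^{c+1}-1\le3|S_c|$. By Lemma~\ref{lem:race}, she has no arc from $S_c$ with
probability at most
\[
 6(k+1)(3/u)^{1/(k+1)}\le11(k+1)\,u^{-1/(k+1)}.
\]
These events depend on distinct rows and are independent. For $u=1$, the
right-hand side exceeds one and may be included in the product. Hence
\eqref{eq:chain} has probability at most $(11(k+1))^n(n!)^{-1/(k+1)}$. Summing
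over chains completes the proof.
\end{proof}

\begin{corollary}[Optimal expected realized guarantee]\label{cor:main}
As $n\to\infty$, uniformly over $k\ge1$,
\[
 \log\frac1{R_k^*(n)}=\frac{n\log n}{k+1}+O(n\log\log n).
\]
The same estimate holds with $R_k^*(n)$ replaced by $R_k^{\RW}(n)$, or by
$P_k^*(n,\alpha)$ for any $0<\alpha\le n^{-5}$. In particular,
$R_1^*(n)=n^{-(1/2+o(1))n}$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:rw} gives the lower bounds on these guarantees. For
$k\le\log n$, the upper bounds follow from Theorem~\ref{thm:exponent} and
$n!\ge(n/e)^n$. For $k>\log n$, the main term is at most $n$, so it suffices that
all the guarantees are at most one.
\end{proof}

For a fixed factor, the baseline of Section~\ref{sec:model} matches
Theorem~\ref{thm:exponent} up to a factor of two in the exponent. This also
measures how much information about the future online EF1 requires. An algorithm
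\emph{with $b$ bits of advice} is a deterministic online algorithm that initially
receives a $b$-bit string computed from the entire input. Here $b$ depends only
on $n$.

\begin{corollary}[Fixed factors and advice]\label{cor:fixed}
For every $n\ge2$ and $\alpha\in(0,1]$,
\[
 \frac1{n!}\le P_1^*(n,\alpha)\le\frac{176^n}{\sqrt{n!}}.
\]
Moreover, $\lceil\log_2n!\rceil$ bits of advice suffice for exact EF1 on all
inputs, while $\alpha$-EF1 on all inputs requires at least
$\frac12\log_2n!-8n$ bits.
\end{corollary}

\begin{proof}
The probability bounds are Proposition~\ref{prop:guess} and
Theorem~\ref{thm:exponent}. The final ownership in Proposition~\ref{prop:guess}
can be supplied as advice. Conversely, guessing $b$ advice bits uniformly gives
$P_1^*(n,\alpha)\ge2^{-b}$, and $\log_2176<8$.
\end{proof}

\subsection{A Logarithmic Threshold}

For larger $k$, cycles of length two already give an obstruction. Each arc has
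probability roughly $2^{-k}$, so such cycles should persist until $k$ is close to
$\log_2n$.

\begin{theorem}[Logarithmically many removals are necessary]\label{thm:threshold}
For all $n\ge2$, $k\ge1$, and $\alpha\in(0,1]$, both $P_k^*(n,\alpha)$ and
$R_k^*(n)$ are at most
\[
 \min\left\{1-6^{-(k+1)},\
 2\exp\left(-\frac{n}{352\cdot2^k\sqrt{k+1}}\right)\right\}.
\]
In particular, both tend to zero if $n\to\infty$ and
$k\le\log_2n-\log_2\log_2n$.
\end{theorem}

\begin{proof}
Again we bound $\pi(n,k)$. Write $\kappa=k+1$.

\emph{A fixed pair.}
The arc $i\to j$ is present exactly when the first $\kappa$ entries of row $j$
that meet $\{i,j\}$ all omit $j$. Its probability is
\[
 \left(\frac{p(1-p)}{1-(1-p)^2}\right)^{\kappa}
 =\left(\frac{1-p}{2-p}\right)^\kappa\ge\left(\frac37\right)^\kappa,
\]
since $p\le1/4$. The arcs $1\to2$ and $2\to1$ are independent. Thus
$1-\pi(n,k)\ge(9/49)^\kappa\ge6^{-\kappa}$.

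\emph{Many pairs.}
Put $z=n2^{-\kappa}/(22\sqrt\kappa)$. We must show $\pi(n,k)\le2e^{-z/8}$. This
is trivial for $z<4$, so assume $z\ge4$. In particular, $\kappa\le n$.

Let $\ell=\kappa n$ and $S=\{j:\tau_j>\ell\}$. Each agent belongs to $S$
independently with probability
\[
 \theta=(1-p)^\ell\ge\exp\left(-\frac{\kappa n}{2n-1}\right)
 \ge e^{-\kappa/2-1/3}.
\]
For $i\ne j$, let $F_{ij}$ be the event that $i$ appears at least $\kappa$ times
among the first $\ell$ entries of row $j$. These events are mutually independent
and independent of $S$. Their common probability $\beta$ satisfies
\[
 \beta\ge\binom\ell\kappa p^\kappa(1-p)^\ell
 \ge\frac{(\kappa/2)^\kappa(1-1/n)^\kappa}{\kappa!}\,\theta
 \ge\frac{(e/2)^\kappa}{4e\sqrt\kappa}\,\theta.
\]
Here we used $\binom\ell\kappa\ge(\ell-\kappa)^\kappa/\kappa!$,
$(1-1/n)^\kappa\ge1/4$, and $\kappa!\le e\sqrt\kappa(\kappa/e)^\kappa$. Since
$4e^{5/3}<22$, it follows that $n\theta\ge n\theta\beta\ge z$.

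By the Chernoff bound, $|S|<n\theta/2$ has probability at most
$e^{-n\theta/8}\le e^{-z/8}$. Condition on any $S$ with
$|S|\ge n\theta/2\ge2$. It contains at least $(n\theta)^2/16$ unordered pairs.
For each pair $\{i,j\}$, the event $F_{ij}\cap F_{ji}$ has probability $\beta^2$
and creates a directed cycle. These events are independent over pairs. The
conditional probability of acyclicity is therefore at most
\[
 \exp\bigl(-(n\theta\beta)^2/16\bigr)\le e^{-z^2/16}\le e^{-z/8}.
\]
This proves the second bound. If $k\le\log_2n-\log_2\log_2n$, then
$z=\Omega(\sqrt{\log n})$, which gives the last assertion.
\end{proof}

The matching positive result is due to Cohen, Teh, and Wooldridge
\cite[Theorem~6.1]{CTW}. They prove that, for $\varepsilon,\delta\in(0,1)$ and
every fixed input, \Like{} returns a $(1-\varepsilon)$-EF$k$ allocation with
probability at least $1-\delta$ whenever
$k\ge\lceil(2/\varepsilon)\log(n(n-1)/\delta)\rceil$.

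\begin{corollary}[Optimal number of removals]\label{cor:threshold}
Let $n\ge2$, $\alpha\in(0,1)$, and $\delta\in(0,1/2]$. Let $k^*$ be the least
$k\ge1$ for which some randomized fully online algorithm guarantees
$\alpha$-EF$k$ with confidence $1-\delta$. Then
\[
 \frac1{12}\log\frac n\delta\le k^*\le
 \left\lceil\frac2{1-\alpha}\log\frac{n(n-1)}\delta\right\rceil.
\]
\end{corollary}

\begin{proof}
The upper bound is the result just quoted. Suppose that confidence $1-\delta$ is
attainable with $k$ removals. The first bound of Theorem~\ref{thm:threshold}
gives $1/\delta\le6^{k+1}$. Since $1-\delta\ge1/2$, the second gives
\[
 n\le352(\log4)\,2^k\sqrt{k+1}\le500\cdot4^k.
\]
Hence $n/\delta\le3000\cdot24^k\le72000^k\le e^{12k}$.
\end{proof}

\section{Conclusion}

For additive valuations and a non-adaptive adversary, the optimal expected
realized EF$k$ guarantee is $n^{-(1/(k+1)+o(1))n}$ for each fixed $k$. A fixed
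factor below one becomes attainable with confidence $1-\delta\ge1/2$ when $k$
reaches the order $\log(n/\delta)$, and not earlier. In both regimes, the optimal
order is achieved by a rule that ignores the magnitudes of the values. The hidden
marks explain why: the value of a good can be made to say nothing about its
eventual importance.

Three questions are not settled here. First, \RW{} obtains its success
probability with the factor $n^{-5}$. This suffices for the expected realized
criterion, but for exact EF1 or a fixed factor, the coefficient of $n\log n$ in
the exponent is only located between $1/2$ and $1$. Second, we do not know
whether $\log_2n$ gives the correct leading constant in the threshold for small
factors. Third, the value range of our hard inputs is doubly exponential in the
number of goods. It would be useful to know how the guarantees improve when this
range is restricted.

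\end{document}
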